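# Complexity of approximating the VC-dimension and its multi-valued generalizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shinohara showed that computing the Vapnik–Chervonenkis (VC) dimension of a class given as a matrix is as hard as satisfiability in conjunctive normal form with $O(\log^2 n)$ variables. This paper extends that hardness from exact computation to approximation. We prove that (1) the same satisfiability problem reduces in deterministic polynomial time to approximating the VC-dimension within any ratio below 2, and to approximating the VC\*-dimension of $N$-valued classes within any ratio below $N$, (2) for *every* constant ratio, satisfiability of circuits of size $s$ reduces in deterministic time $2^{O(\sqrt s)}$ to approximating the VC-dimension, where the best earlier reduction was randomized and had exponent about $s^{3/4}$, while (3) for ratios above $N$, the $N$-valued problem reduces in randomized polynomial time to finding a clique of logarithmic size.

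## 1. Introduction

In Valiant's PAC-learning model [22], the number of examples needed to learn a concept class is determined by its VC-dimension up to a constant factor, once accuracy and confidence are fixed [6]. For this purpose an approximate value of the dimension is nearly as useful as the exact one. This paper studies how hard it is to obtain such a value when the class is given as a matrix of size $n$.

Linial et al. [11] observed that exhaustive search finds the exact value in $n^{O(\log n)}$ time. Shinohara [21] proved that the exact problem belongs to the class $\mathrm{SAT}_{\log^2 n}$ of Megiddo and Vishkin [16] and is hard for their class $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$. He obtained the same bounds for two dimensions of multi-valued classes, the VC\*-dimension and the $\Psi_G$-dimension. Papadimitriou and Yannakakis [20] introduced the classes $\mathrm{LOGSNP}\subseteq\mathrm{LOGNP}$, both containing $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$, and showed that the exact problem is LOGNP-complete. None of these reductions gives a constant-factor gap.

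Manurangsi and Rubinstein [15] gave a randomized reduction from 3SAT instances of size $s$ to approximating the VC-dimension within a ratio below 2, with matrices of size $2^{s^{1/2+o(1)}}$. They asked whether it can be extended to all constant ratios, so as to apply to $n^{o(\log n)}$-time algorithms, and whether it can be derandomized. Manurangsi [14] reached all constant ratios, and also growing ones. For constant ratios his reduction, again randomized, has size $2^{\tilde O(s^{3/4})}$, so it says nothing about algorithms slower than $n^{(\log n)^{1/3}}$. He excluded time $n^{o(\log n)}$ only under an average-case hypothesis on planted cliques.

We first strengthen Shinohara's hardness theorem. Approximating the VC-dimension within any ratio below 2 is hard for $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$, and even for LOGSNP. For the VC\*-dimension of $N$-valued classes this holds for every ratio below $N$. Above $N$ the problem reduces to LOG CLIQUE. Thus the bound $N$ cannot be raised unless LOG CLIQUE is itself hard for these classes under randomized reductions.

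We then pass the ratio 2 by starting from short formulae. For every constant ratio we give a deterministic reduction of size $2^{O(\sqrt s)}$, with no logarithmic loss in the exponent. It runs in polynomial time on formulae of length $O(\log^2 n)$, and it provides both the extension and the derandomization asked for in [15]. The worst-case results of [14, 15] were stated under forms of the exponential time hypothesis, which recent preprints [3, 19] claim to refute. All our theorems are reductions and use no such hypothesis.

Several ideas are borrowed. The threshold $N$ was discovered by Mossel and Umans [17] for classes represented by circuits, and our uses of list-decodable codes and of Sauer's lemma follow theirs. In their setting one element of the domain can hold a whole witness, whereas here the witness must be spread over many elements. Keeping one element per index in a shattered set is a device from [15]. The two-stage learner is modelled on [14], and the grouping of labels by an expander on [7]. Our encoding of formulae draws on the proof systems of [2, 5], and the use of condensers to derandomize a reduction is due to Zuckerman [24].

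## 2. Preliminaries

Logarithms have base 2, and $[k]=\{1,\ldots,k\}$. An *$N$-valued class* is a nonempty set $\mathscr F$ of functions from a finite domain $U$ to $\{0,\ldots,N-1\}$. It is given as a $|U|\times|\mathscr F|$ matrix, whose size is its number of entries. When $N=2$, we call the functions *concepts* and identify them with subsets of $U$.

**Definition 1.** An $N$-valued class $\mathscr F$ *shatters* $S\subseteq U$ if every function from $S$ to $\{0,\ldots,N-1\}$ is the restriction of a member of $\mathscr F$. The *VC\*-dimension* of $\mathscr F$ is the largest size of a shattered set. For $N=2$ it is the *VC-dimension*, written $\text{VC-dim}(\mathscr F)$.

This agrees with [21] whenever all $N$ values occur in the matrix.

**Definition 2.** Let $\rho\ge1$. An instance of the *$\rho$-gap problem* for a dimension consists of a matrix and an integer $K\ge1$. It is a yes-instance if the dimension is at least $K$, and a no-instance if the dimension is less than $K/\rho$.

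A reduction to a gap problem must map members to yes-instances and nonmembers to no-instances. An approximation algorithm with ratio $\rho$ solves the $\rho$-gap problem, and $\rho=1$ gives the problems of [21].

**Definition 3** (Littlestone [12]). An online learner receives elements of $U$ one at a time. It predicts whether each belongs to an unknown concept of $\mathscr F$ and is then told the answer. The *Littlestone dimension* $\text{L-dim}(\mathscr F)$ is the least worst-case number of mistakes of a deterministic learner, with no limit on its running time.

Always $\text{VC-dim}(\mathscr F)\le\text{L-dim}(\mathscr F)\le\log|\mathscr F|$ [12].

**Definition 4** ([16, 20]). A set is in $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$ if it reduces in polynomial time to satisfiability in conjunctive normal form (CNF), with inputs of length $n$ producing $O(\log^2 n)$ variables. LOG CLIQUE asks whether a graph on $n$ vertices has a clique of a given size $k\le\log n$.

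LOG CLIQUE is in $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$: write $k$ vertices in binary, and forbid each nonadjacent pair by a clause. About LOGSNP we use only that the dominating set problem for tournaments is complete for it [20].

**Definition 5.** An instance of *block satisfiability* lists sets $E_{yj}\subseteq\{0,1\}^\ell$ for all $y\in\{0,1\}^\ell$ and $j\in[\ell]$. A solution is a sequence $w_1,\ldots,w_\ell\in\{0,1\}^\ell$ such that for every $y$ there is a $j$ with $w_j\in E_{yj}$.

**Lemma 1.** *Every set in $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$ or in $\mathrm{LOGSNP}$ is polynomial-time reducible to block satisfiability.*

**Proof.** After padding, the CNF formula has $\ell^2$ variables and $2^\ell$ clauses, with $\ell=O(\log n)$. Split the variables into $\ell$ equal blocks, and let $E_{yj}$ consist of the assignments to block $j$ that satisfy clause $y$.

A tournament with fewer than $2^\ell$ vertices has a dominating set of size at most $\ell$, so we may assume that the given bound $k$ is at most $\ell$. Name the vertices by the strings of $\{0,1\}^\ell$, with repetitions. For $j\le k$ let $E_{yj}$ consist of the names of the vertices that equal or dominate $y$. For $j>k$ let it be empty. □

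## 3. Complexity of the gap VC-dimension problem

This section contains our results for concept classes. The first two describe the two sides of the ratio 2.

**Theorem 1.** *For every constant $1\le\rho<2$, every set in $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$ or in $\mathrm{LOGSNP}$ is polynomial-time reducible to the $\rho$-gap VC-dimension problem.*

**Theorem 2.** *For every constant $\rho>2$, the $\rho$-gap VC-dimension problem reduces to LOG CLIQUE in randomized polynomial time with one-sided error.*

**Proof of Theorems 1 and 2.** Take $N=2$ in Theorems 5 and 6 of Section 4. □

**Theorem 3.** *For every constant $\rho\ge1$, there is a deterministic algorithm which, given a boolean circuit $\Phi$ of size $s$, outputs in time $2^{O(\sqrt s)}$ a concept class $\mathscr F$ and an integer $K$ such that*

1. *if $\Phi$ is satisfiable, then $\text{VC-dim}(\mathscr F)\ge K$;*
2. *if $\Phi$ is unsatisfiable, then $\text{VC-dim}(\mathscr F)\le\text{L-dim}(\mathscr F)<K/\rho$.*

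The proof has three steps. Lemma 2 distributes an encoded assignment over $O(\sqrt s)$ overlapping pieces of $O(\sqrt s)$ bits each. Lemma 3 provides consistency tests for these pieces. Finally, tuples of pieces become elements of the domain, and answers to the tests become concepts.

For a linear code $C\subseteq\mathbb F^h$, let $C^{\otimes k}$ be the code of all functions on $[h]^k$ whose restrictions to axis-parallel lines lie in $C$. All distances are relative Hamming distances. The minimum distance of $C^{\otimes k}$ is the $k$th power of that of $C$. A *plane* of $[h]^4$ is obtained by fixing two coordinates, so there are $6h^2$ planes. We use the following known facts.

**(F1)** (Garcia and Stichtenoth [8].) Over $\mathbb F_{1024}$ there is a sequence of function fields of genera $g_i\to\infty$, with $g_{i+1}=O(g_i)$, having at least $31g_i$ rational places.

**(F2)** (Viderman [23], the hyperplane test applied in dimensions 4 and 3.) There is a constant $\kappa$ such that, for every linear code $C\subseteq\mathbb F^h$ of distance at least $1/2$ and every $v:[h]^4\to\mathbb F$,
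$$\mathrm{dist}(v,C^{\otimes4})\le\kappa\cdot\mathbf E_P\,\mathrm{dist}(v|_P,C^{\otimes2}),$$
where $P$ is a uniformly random plane.

**(F3)** (Expanders [1, 9].) For every constant $\lambda>0$, one can efficiently construct regular multigraphs of constant degree, on any number of vertices, whose nontrivial normalized eigenvalues have absolute value at most $\lambda$. For constant $\delta>0$, one can efficiently sample a subset of $O(t)$ elements of a finite set $\Omega$, using $O(\log|\Omega|+t)$ random bits, so that it misses any fixed set of density at least $\delta$ with probability at most $2^{-t}$.

**(F4)** (Naor and Naor [18].) Using $O(\log|\mathscr A|+t)$ random bits, one can efficiently sample a function $\eta:\mathscr A\to\{0,1\}$ so that every nonempty parity of its values has bias at most $2^{-t}$.

**(F5)** (Somewhere condensers [4, 24].) For all constants $\alpha,\gamma\in(0,1)$ and all large $K$, there are $O(1)$ efficiently computable maps $\varphi_i:\{0,1\}^K\to\{0,1\}^k$, with $k=\Theta(K)$, such that $|T|\ge2^{\alpha K}$ implies $|\varphi_i(T)|>2^{(1-\gamma)k}$ for some $i$.

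To obtain (F5) in this form, apply the somewhere condenser from rate $\alpha$ to rate $1-\gamma/2$ to the uniform distribution on $T$. Its output is $2^{-\Omega(K)}$-close to a mixture of distributions, each having a coordinate of min-entropy at least $(1-\gamma/2)k$. Such a coordinate lies in a given set of size $2^{(1-\gamma)k}$ with probability at most $2^{-\gamma k/2}$.

**Lemma 2.** *There are a constant $\delta>0$ and a finite alphabet $\Sigma$ with the following property. Given a circuit $\Phi$ of size $s$, one can compute in time $2^{O(\sqrt s)}$ an integer $h$ with $s^{1/4}\le h=O(s^{1/4})$ and, for each plane $P$ of $\Omega=[h]^4$, a set $\Lambda_P\subseteq\Sigma^P$ of labels, such that:*

(a) *If $\Phi$ is satisfiable, some $w:\Omega\to\Sigma$ has $w|_P\in\Lambda_P$ for all $P$.*

(b) *If $\Phi$ is unsatisfiable and labels $u_P\in\Lambda_P$ are chosen for at least a fraction $1-\delta$ of the planes, then there are at least $\delta|\Omega|$ cells of $\Omega$ at which two chosen labels differ.*

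**Proof.** *Placing the formula in a square.* By the standard transformations, replace $\Phi$ by an equisatisfiable CNF formula with $O(s)$ clauses. We may require that each clause has at most three literals, on distinct variables, and that each variable occurs at most three times.

Let $r=\lceil\sqrt s\,\rceil$. Each variable shares a clause with at most six others. By greedy colouring, followed by splitting the colour classes, we divide the variables into $O(r)$ *groups* of size at most $r$, so that no clause has two variables from one group. Say that two clauses clash if they use a common group. Each clause clashes with fewer than $9r$ others, so the clauses can be given $9r$ *colours* with clashing clauses coloured differently. An occurrence of a variable in a clause is now determined by the colour of the clause and the group of the variable.

*The codes.* Let $\mathbb F=\mathbb F_{1024}$. In a function field of genus $g$ from (F1), evaluate the Riemann–Roch space $L(2gP_\infty)$ of a rational place $P_\infty$ at $h=16g$ other rational places. The resulting code $C$ has dimension $g+1$ and contains the all-one word. Let $D\supseteq C$ be the span of the coordinatewise products of at most four words of $C$. Its words are evaluations of functions in $L(8gP_\infty)$, so $D$ has distance at least $1/2$.

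Hence there is a code $C$ of length $h=O(s^{1/4})$ which contains the all-one word, whose code $D$ has distance at least $1/2$, and for which $(\dim C)^2$ is at least the number of colours and the number of groups. Exhaustive search over generator matrices finds one in time $2^{O(h^2)}=2^{O(\sqrt s)}$.

Put $X=[h]^2$, so that $\Omega=X\times X$. Choose an information set $I\subseteq X$ of $C^{\otimes2}$. Let $(\lambda_p)_{p\in I}$ be the basis of $C^{\otimes2}$ in which $\lambda_p$ is 1 at $p$ and 0 on the rest of $I$. Identify the colours with distinct elements of $I$, and likewise the groups. Each occurrence then occupies its own cell (colour, group) of $I\times I$.

*The equations.* For $p,q\in I$ we define polynomials $E_{pq}$ and $E'_{pq}$ of degree at most 3 in variables $(\xi_i)_{i\in I}$. Both are zero if the cell $(p,q)$ is unoccupied. Suppose that it holds an occurrence of a variable $v$ in a clause.

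- Let $E_{pq}=\prod(\xi_{q'}-b)$, with one factor for each literal of the clause. Here $q'$ is the group of the literal's variable, and $b\in\{0,1\}$ is the value that makes the literal true.
- Let $E'_{pq}=\xi_p-\xi_{p_0}$, where $(p_0,q)$ holds the first occurrence of $v$.

Write $W(x,I)$ for $(W(x,q))_{q\in I}$, and similarly $W(I,y)$. The formula is satisfiable if and only if some $W:I\times I\to\mathbb F$ satisfies
$$E_{pq}(W(p,I))=0,\qquad E'_{pq}(W(I,q))=0\qquad(p,q\in I).\tag{1}$$
Indeed, the second equations give each variable a single value, and the first say that every clause has a true literal. Values outside $\{0,1\}$ may be replaced by 0.

For arbitrary $x,y\in X$, put $E_{xy}=\sum_{p,q\in I}\lambda_p(x)\lambda_q(y)E_{pq}$, and define $E'_{xy}$ in the same way. This agrees with the previous notation on $I\times I$. For $W\in C^{\otimes4}$ put
$$R_W(x,y)=E_{xy}(W(x,I)),\qquad R'_W(x,y)=E'_{xy}(W(I,y)).$$
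The function $R_W$ is a linear combination of functions
$$\bigl(\lambda_p(x)W(x,q_1)\cdots W(x,q_i)\bigr)\cdot\lambda_q(y),\qquad i\le3.$$
Both factors belong to $D^{\otimes2}$, so $R_W\in D^{\otimes4}$. Likewise $R'_W\in D^{\otimes4}$.

*The labels.* Let $\Sigma=\mathbb F^3$. A label of $P$ is a triple $(W,R,R')\in C^{\otimes2}\times D^{\otimes2}\times D^{\otimes2}$ of functions on $P$. Two kinds of planes carry further conditions.

- On a *row* $\{x\}\times X$, we require $R(x,y)=E_{xy}(W(x,I))$ for all $y\in X$, and $R'(x,q)=0$ for all $q\in I$.
- On a *column* $X\times\{y\}$, we require $R'(x,y)=E'_{xy}(W(I,y))$ for all $x\in X$, and $R(p,y)=0$ for all $p\in I$.

All labels can be listed in time $2^{O(h^2)}$.

To prove (a), extend a solution of (1) to $W\in C^{\otimes4}$ and take $w=(W,R_W,R'_W)$. For $p\in I$ we have $R_W(p,y)=\sum_q\lambda_q(y)E_{pq}(W(p,I))=0$. Symmetrically, $R'_W(x,q)=0$ for $q\in I$. So every restriction of $w$ is a label.

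To prove (b), fix $\delta$ with $24(6\kappa+2)\delta<1/16$. Suppose that labels are chosen as in (b), but differ at fewer than $\delta|\Omega|$ cells. Define $w:\Omega\to\Sigma$ by giving each cell its value under some chosen label, or an arbitrary value if there is none. Count the distance to a missing label as 1. Since a random cell of a random plane is uniform in $\Omega$,
$$\mathbf E_P\,\mathrm{dist}(w|_P,u_P)\le2\delta.$$
Applying (F2) to the three components gives
$$\bar w=(\bar W,\bar R,\bar R')\in C^{\otimes4}\times D^{\otimes4}\times D^{\otimes4}$$
with $\mathrm{dist}(w,\bar w)\le6\kappa\delta$. Thus $\mathbf E_P\,\mathrm{dist}(\bar w|_P,u_P)\le(6\kappa+2)\delta$.

Each nonzero distance in this expectation is at least $1/4$. The rows form one sixth of the planes, and so do the columns. Hence $\bar w|_P=u_P$ for more than $15/16$ of the rows and more than $15/16$ of the columns.

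By the row conditions, $\bar R$ and $R_{\bar W}$ agree on more than $15/16$ of $\Omega$. Both lie in $D^{\otimes4}$, whose distance is at least $1/16$, so they are equal. By the column conditions, for each $p\in I$ the word $\bar R(p,\cdot)\in D^{\otimes2}$ vanishes on more than $15/16$ of $X$, so it is zero. Therefore $E_{pq}(\bar W(p,I))=0$ for all $p,q\in I$. Exchanging rows and columns gives the other equations of (1). Thus $\Phi$ is satisfiable, a contradiction. □

Let $t=6h^2=\Theta(\sqrt s)$ be the number of planes. A *pair* is a pair $(P,u)$ with $u\in\Lambda_P$. The set $\mathscr A$ of all pairs has size $2^{O(t)}$. We call $A\subseteq\mathscr A$ *large* if it involves at least $(1-\delta)t$ planes or has at least $2t$ elements.

A *test* consists of a set $Q\subseteq\Omega$ and a function $\eta:\mathscr A\to\{0,1\}^b$. An *answer* to it assigns a symbol of $\Sigma$ to each cell of $Q$ and a string of $\{0,1\}^b$ to each plane. The *signature* of $(P,u)$ is $(u|_{P\cap Q},\eta(P,u))$. The pair *matches* an answer if its signature consists of the values that the answer gives to $P\cap Q$ and to $P$. A set of pairs *passes* the test if all its members match one common answer.

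**Lemma 3.** *For every constant $\alpha\in(0,1)$ and all large $s$, one can compute in time $2^{O(t)}$ a multiple $K$ of $t$ with $t/\alpha\le K=O(t)$, and tests $\pi_\tau$ for $\tau\in\{0,1\}^K$, each with $|Q|=O(t)$ and $b=O(1)$, such that:*

(T) *If $\Phi$ is unsatisfiable, every large set passes $\pi_\tau$ for fewer than $2^{\alpha K}$ strings $\tau$.*

**Proof.** Sample $Q$ by (F3) and $\eta$ by (F4). This produces a *basic test* from a seed of $\sigma=ct$ bits, where $c$ is a constant integer. Suppose that $\Phi$ is unsatisfiable and $A$ is large.

If $A$ involves at least $(1-\delta)t$ planes, select one of its pairs for each of them. For $A$ to pass, $Q$ must miss the cells given by Lemma 2(b). This has probability at most $2^{-t}$.

If $|A|\ge2t$, again select one pair for each plane involved. At least $t$ pairs remain, and each must have the same $\eta$-value as the selected pair of its plane. This gives $t$ linearly independent equations over $\mathbb F_2$. Expanding their indicator as an average of $2^t$ parities shows that they all hold with probability at most $2\cdot2^{-t}$.

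In both cases $A$ passes with probability at most $2^{-t/2}=2^{-2\gamma\sigma}$, where $\gamma=1/(4c)$.

Apply (F5) with $\alpha$ and $\gamma$. Take $K$ to be a constant multiple of $t$, large enough that $K\ge t/\alpha$ and $k\ge\sigma$. Cut each $\varphi_i(\tau)$ into $\lfloor k/\sigma\rfloor$ seeds, discarding the remaining bits. This gives $O(1)$ basic tests. Define $\pi_\tau$ by taking the union of their sets $Q$ and concatenating their functions $\eta$.

Let $T$ be the set of $\tau$ for which $A$ passes $\pi_\tau$. For such $\tau$, the set $A$ passes each of the basic tests. So every $\varphi_i(T)$ has density at most $2^{-2\gamma\sigma\lfloor k/\sigma\rfloor}\le2^{-\gamma k}$. By (F5), $|T|<2^{\alpha K}$. □

**Proof of Theorem 3.** We may assume that $s$ is large. Apply Lemmas 2 and 3 with $\alpha=1/(10\rho)$. We assign to each *index* $a\in[K]$ a set $\Gamma(a)$ of $O(1)$ planes so that:

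(G) *For every $J\subseteq[K]$ with $|J|\ge\alpha K$, the set $\bigcup_{a\in J}\Gamma(a)$ has at least $(1-\delta)t$ planes.*

To do so, take an expander from (F3) whose vertices are the planes, with $\lambda^2\le\alpha\delta$. Give $K/t$ indices to each vertex, and let $\Gamma(a)$ be the neighbourhood of the vertex of $a$. The indices in $J$ occupy at least $\alpha t$ vertices. By the expander mixing lemma, at most $\lambda^2t/\alpha\le\delta t$ vertices have no neighbour among these. This proves (G).

The domain $U$ consists of all elements
$$z=\bigl(a,(u_P)_{P\in\Gamma(a)}\bigr),\qquad a\in[K],\ u_P\in\Lambda_P.$$
Write $a(z)$ for the index of $z$, and $A(z)$ for its set of pairs $(P,u_P)$. For every $\tau\in\{0,1\}^K$ and every answer $\beta$ to $\pi_\tau$, the class $\mathscr F$ contains the concept
$$f_{\tau,\beta}=\{z\in U\mid \tau_{a(z)}=1\text{ and every pair in }A(z)\text{ matches }\beta\}.$$
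Both $|U|$ and $|\mathscr F|$ are $2^{O(t)}$, and the matrix can be written down in time $2^{O(t)}$.

Suppose that $\Phi$ is satisfiable, and take $w$ from Lemma 2(a). Put $z_a=(a,(w|_P)_{P\in\Gamma(a)})$. Given $\tau$, let $\beta$ assign $w|_Q$ to $Q$ and $\eta(P,w|_P)$ to each plane $P$. Then $z_a\in f_{\tau,\beta}$ exactly when $\tau_a=1$. Hence $\{z_1,\ldots,z_K\}$ is shattered.

**Claim 1.** *If $\Phi$ is unsatisfiable, then $\text{L-dim}(\mathscr F)<4\alpha K+6t$.*

**Proof.** We describe a learner with two stages. Let $f_{\tau^*,\beta^*}$ be the unknown concept. Let $J$ and $A$ be the sets of indices and of pairs that have appeared in positive examples so far. Then $\tau^*$ is 1 on $J$, and every pair in $A$ matches $\beta^*$.

The first stage lasts while $A$ is not large. The learner predicts 1 on $z$ exactly when $a(z)\in J$ and $A(z)\subseteq A$. Such a prediction is always correct, so each mistake occurs on a positive example and increases $|J|+|A|$. While $A$ is not large, we have $|A|<2t$, and (G) gives $|J|<\alpha K$. This stage therefore has fewer than $\alpha K+2t+1$ mistakes.

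When $A$ becomes large, fix the set $T$ of all $\tau$ for which $A$ passes $\pi_\tau$. It contains $\tau^*$, and $|T|<2^{\alpha K}$ by (T). Call the first pair with plane $P$ to appear in a positive example the *reference* of $P$. For each $\tau\in T$ introduce an expert, which predicts 1 on $z$ exactly when

- $\tau_{a(z)}=1$, and
- for every $(P,u)\in A(z)$, the plane $P$ already has a reference, whose signature under $\pi_\tau$ equals that of $(P,u)$.

Every reference matches $\beta^*$. So a pair whose plane has a reference matches $\beta^*$ if and only if the two have the same signature under $\pi_{\tau^*}$. Consequently the expert $\tau^*$ errs only on a positive example that gives some plane its reference. It makes at most $t$ mistakes.

In the second stage the learner follows the weighted majority of the experts [13]. The weights start at 1, and an expert's weight is halved whenever it errs. After $m$ mistakes of the learner, the total weight is at most $|T|(3/4)^m$ and at least $2^{-t}$. Thus $m\le3(t+\alpha K)$. The two stages together have fewer than $4\alpha K+5t+1$ mistakes. □

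**Proof of Theorem 3** (*conclusion*). Since $t\le\alpha K$, Claim 1 gives $\text{L-dim}(\mathscr F)<10\alpha K=K/\rho$. □

**Corollary 1.** *Let $\rho\ge1$ and $0\le a<1$ be constants.*

1. *Every set that reduces in polynomial time to satisfiability of circuits of size $O(\log^2n)$ is polynomial-time reducible to the $\rho$-gap VC-dimension problem.*
2. *If the VC-dimension or the Littlestone dimension can be approximated within $\rho$ in time $n^{O(\log^a n)}$, then satisfiability of circuits of size $s$ can be decided in time $2^{O(s^{(1+a)/2})}$.*

Conversely, a reduction with exponent $s^{1/2-\varepsilon}$, followed by exhaustive search, would itself decide satisfiability in time $2^{O(s^{1-2\varepsilon})}$. If randomness is allowed, the ratio may also grow with $s$.

**Theorem 4.** *Given a circuit of size $s$ and an integer $2\le\rho\le s$, a randomized algorithm outputs $\mathscr F$ and $K$ in time $2^{O(\sqrt{s\rho\log\rho})}$ such that conclusion 1 of Theorem 3 always holds, and conclusion 2 holds with probability at least $3/4$.*

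**Proof.** Put $t'=\lceil\sqrt{s\log\rho/\rho}\,\rceil\le t$, $K=10\rho t'$ and $\alpha=1/(10\rho)$, so that $\alpha K=t'$. Divide the planes into $t'$ *bundles* of at most $2t/t'$ planes each. A label of a bundle is a function on the union of its planes that restricts to a label on each of them. A bundle has $2^{O(s/t')}$ labels. Lemma 2 holds for bundles with $\delta/2$ in place of $\delta$, since $\delta t'/2$ bundles contain at most $\delta t$ planes.

We repeat the construction with bundles, $t'$ and $\delta/2$ in place of planes, $t$ and $\delta$. The argument for satisfiable circuits is unchanged. The proof of Claim 1 uses only (G) and (T), which we now obtain by random choices.

Let each $\Gamma(a)$ consist of $\Delta$ independent random bundles. Then (G) fails with probability at most
$$\binom K{t'}2^{t'}(1-\delta/2)^{\Delta t'}\le\bigl(20e\rho(1-\delta/2)^\Delta\bigr)^{t'}.$$
This is at most $1/8$ for some $\Delta=O(\log\rho)$.

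Choose the $2^K$ tests independently. Each has $\lceil2cK/\delta\rceil$ independent random cells and a uniformly random $\eta$ with $b=cK/t'$, where $c$ is a constant integer. As in Lemma 3, if $\Phi$ is unsatisfiable, a fixed large set passes a given test with probability at most $2^{-cK}$. Every large set has a large subset with at most $2t'$ elements. Hence the probability that some large set passes $2t'$ of the tests is at most
$$\bigl((|\mathscr A|+1)\,2^{K}2^{-cK}\bigr)^{2t'}.$$
Since $|\mathscr A|=2^{O(K)}$, this is at most $1/8$ for a suitable $c$. As $2t'\le2^{t'}=2^{\alpha K}$, property (T) follows.

Finally, $\log|U|=O(\log K+\Delta s/t')$ and $\log|\mathscr F|=O(K)$. Both are $O(\sqrt{s\rho\log\rho})$, and so is the logarithm of the running time. □

## 4. Complexity of the gap VC\*-dimension problem

We now treat $N$-valued classes for a fixed $N\ge2$, beginning with ratios below $N$.

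**Theorem 5.** *For every constant $1\le\rho<N$, every set in $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$ or in $\mathrm{LOGSNP}$ is polynomial-time reducible to the $\rho$-gap VC\*-dimension problem for $N$-valued classes.*

In particular, when the number of values is unrestricted, as in [21], the hardness holds for every constant ratio.

The proof needs two codes, which come from the Gilbert–Varshamov and Johnson arguments. Let $\mathrm{agr}(v,v')$ be the number of positions at which two words agree.

**Lemma 4.** *Let $1/\varepsilon$ be a fixed positive integer, and suppose that $2^\ell\exp(-\varepsilon^4K/2)<1/N$. In time $2^{O(K)}$ one can construct maps*
$$e:\{0,1\}^\ell\to[2/\varepsilon]^K,\qquad c:\{0,1\}^\ell\to\{0,\ldots,N-1\}^K$$
*such that:*

(a) *$\mathrm{agr}(e(w),e(w'))<\varepsilon K$ whenever $w\ne w'$.*

(b) *For every $\tau\in\{0,\ldots,N-1\}^K$, the set $Y(\tau)=\{y\mid\mathrm{agr}(\tau,c(y))\ge(1/N+\varepsilon)K\}$ has at most $L=2/\varepsilon^2$ elements.*

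(c) *$Y(\tau)$ is nonempty for less than a fraction $1/N$ of the words $\tau$.*

**Proof.** By Hoeffding's inequality, a random word over $q$ symbols agrees with a fixed word in at least $(1/q+\theta)K$ positions with probability at most $\exp(-2\theta^2K)$. For $\theta\ge\varepsilon^2/2$ we can therefore choose $2^\ell$ words greedily, with all pairwise agreements below $(1/q+\theta)K$. Use $(q,\theta)=(2/\varepsilon,\varepsilon/2)$ for $e$, and $(q,\theta)=(N,\varepsilon^2/2)$ for $c$. This gives (a). The same inequality with $\theta=\varepsilon$, and a union bound, give (c).

For (b), map each word $v$ to the vector whose $(a,b)$-entry is $(\mathbf 1[v_a=b]-1/N)/\sqrt K$. These vectors have norm at most 1, and their inner products are $\mathrm{agr}(v,v')/K-1/N$. Let $m=|Y(\tau)|$. Apply the Cauchy–Schwarz inequality to the vector of $\tau$ and the sum of the vectors of $c(y)$, $y\in Y(\tau)$. It gives $m^2\varepsilon^2\le m+m^2\varepsilon^2/2$, so $m\le2/\varepsilon^2$. □

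**Proof of Theorem 5.** By Lemma 1 it suffices to reduce from an instance $(E_{yj})$ of block satisfiability. Fix $\varepsilon$ with $1/\varepsilon$ an integer and $1/N+4\varepsilon\le1/\rho$. Put $g=2L\ell$. Let $K$ be a constant multiple of $\ell$, large enough that Lemma 4 applies and $g\le\varepsilon^2K$.

The domain is $U=[K]\times[2/\varepsilon]^\ell$, and we call $a$ the *index* of $(a,u)\in U$. For $j\in[\ell]$ and $w\in\{0,1\}^\ell$, put
$$B(j,w)=\{(a,u)\in U\mid u_j=e(w)_a\}.$$
Let $\mathscr G$ be the family of intersections of at most $L$ such sets, the empty intersection being $U$. Then $|\mathscr G|\le(\ell2^\ell+1)^L\le2^g$.

Take any $\tau\in\{0,\ldots,N-1\}^K$. For each $y\in Y(\tau)$ choose any $(j,w)$ with $w\in E_{yj}$, and let $G\in\mathscr G$ be the intersection of the corresponding sets $B(j,w)$. The class $\mathscr F$ consists of all functions
$$f_{\tau,G}(a,u)=\begin{cases}\tau_a&\text{if }(a,u)\in G,\\0&\text{otherwise}\end{cases}$$
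obtained in this way. By Lemma 4(c), every value is the first symbol of some $\tau$ with $Y(\tau)=\emptyset$, so all $N$ values occur. The matrix can be constructed in time $2^{O(\ell)}$, which is polynomial.

Suppose that $w_1,\ldots,w_\ell$ is a solution. The $K$ elements
$$\bigl(a,(e(w_1)_a,\ldots,e(w_\ell)_a)\bigr),\qquad a\in[K],$$
belong to every $B(j,w_j)$. Given $\tau$, choose for each $y\in Y(\tau)$ a pair $(j,w_j)$ with $w_j\in E_{yj}$. The resulting function takes the values $\tau_1,\ldots,\tau_K$ on these elements. Hence they are shattered.

For the converse, suppose that $\mathscr F$ shatters a set $S$ with $|S|\ge K/\rho$. Let $S'\subseteq S$ contain exactly one element for each index that occurs in $S$.

**Claim 2.** *We have $|S'|\ge(1/N+3\varepsilon)K$. Moreover, there is a set $T\subseteq S'$ with $|T|\le\varepsilon K$ such that every $G\in\mathscr G$ containing $T$ satisfies $|S'\setminus G|<\varepsilon K$.*

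**Proof.** If $f_{\tau,G}$ equals 1 on $S'$, then $\tau_a=1$ for every index occurring in $S$. Its restriction to $S$ is then determined by $G$. Since $S$ is shattered, $2^{|S\setminus S'|}\le|\mathscr G|$. Thus $|S\setminus S'|\le g\le\varepsilon K$, which proves the first assertion.

Form $T$ by drawing $g/\varepsilon\le\varepsilon K$ independent random elements of $S'$. Since $|S'|\le K$, a fixed $G$ with $|S'\setminus G|\ge\varepsilon K$ contains $T$ with probability at most $(1-\varepsilon)^{g/\varepsilon}<2^{-g}$. A union bound over $\mathscr G$ proves the second assertion. □

**Proof of Theorem 5** (*conclusion*). Fix $y\in\{0,1\}^\ell$. Since $S'$ is shattered, some $f_{\tau,G}$ equals 1 on $T$ and equals $c(y)_a$ at every $(a,u)\in S'\setminus T$. Then $T\subseteq G$, so $|S'\setminus G|<\varepsilon K$.

At each element of $(S'\cap G)\setminus T$ we have $\tau_a=c(y)_a$. These elements have distinct indices, and there are more than $(1/N+\varepsilon)K$ of them. Hence $y\in Y(\tau)$. By the construction of $G$, there are $j(y)$ and $w(y)\in E_{y,j(y)}$ with
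$$|S'\setminus B(j(y),w(y))|<\varepsilon K.$$

If $j(y)=j(y')$, then $e(w(y))$ and $e(w(y'))$ agree in more than $|S'|-2\varepsilon K\ge\varepsilon K$ positions. By Lemma 4(a), $w(y)=w(y')$. We may therefore set $w_{j(y)}=w(y)$ for every $y$, and choose the remaining $w_j$ arbitrarily. This is a solution. □

We turn to ratios above $N$.

**Theorem 6.** *For every constant $\rho>N$, the $\rho$-gap VC\*-dimension problem for $N$-valued classes reduces to LOG CLIQUE in randomized polynomial time. The reduction never errs on yes-instances. On no-instances with a matrix of size $n$, it errs with probability at most $1/(2n)$.*

**Proof.** We may assume $K\le\log n$, since otherwise the input is not a yes-instance. Put $\theta=1/N-1/\rho$ and $r=\lceil(2\log n+1)/\theta^2\rceil$. Draw independent random patterns $p_1,\ldots,p_r\in\{0,\ldots,N-1\}^K$.

The graph has vertices $(i,x)\in[K]\times U$ and $(j,f)\in[r]\times\mathscr F$. We join

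- $(i,x)$ and $(i',x')$ if $i\ne i'$ and $x\ne x'$;
- $(j,f)$ and $(j',f')$ if $j\ne j'$;
- $(i,x)$ and $(j,f)$ if $f(x)=p_j(i)$.

There is a clique of size $K+r$ exactly when $\mathscr F$ realizes all $r$ patterns on some sequence of $K$ distinct elements. This always happens for a yes-instance. Since $K+r=O(\log n)$, adding polynomially many isolated vertices gives an instance of LOG CLIQUE.

For a no-instance we use the Karpovsky–Milman extension of Sauer's lemma [10]. It states that an $N$-valued class on $K$ elements, of VC\*-dimension at most $d$, has at most $\sum_{i\le d}\binom Ki(N-1)^{K-i}$ members. On any fixed sequence of $K$ distinct elements, the fraction of realized patterns is therefore at most
$$\Pr[\mathrm{Bin}(K,1/N)<K/\rho]\le\exp(-2\theta^2K)\le2^{-\theta^2K}.$$
Hence a clique of size $K+r$ exists with probability at most $n^K2^{-\theta^2Kr}\le1/(2n)$. □

## 5. Complexity of the gap $\Psi_G$-dimension problem

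For an integer-valued class $\mathscr F$ and a value $b$, let $\mathscr F_b=\{f^{-1}(b)\mid f\in\mathscr F\}$. The $\Psi_G$-dimension, in the uniform sense of [21], is $\max_b\text{VC-dim}(\mathscr F_b)$. Here the dividing ratio is 2, however many values the functions take.

**Corollary 2.** *Theorems 1–4 hold with the $\Psi_G$-dimension in place of the VC-dimension.*

**Proof.** The two dimensions coincide on $\{0,1\}$-valued classes, so the hardness results carry over. For Theorem 2, apply Theorem 6 with $N=2$ to the matrix of each $\mathscr F_b$, keeping repeated columns. Take the disjoint union of the resulting graphs. At most $n$ values $b$ occur, so the error probability is at most $1/2$. □

## 6. Conclusion

The $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$-hardness of the VC-dimension persists for every approximation ratio below 2, and that of the $N$-valued VC\*-dimension for every ratio below $N$. Above these ratios the problems reduce, with randomness, to LOG CLIQUE and hence to a set in $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$. Even so, approximating the VC-dimension within any constant ratio remains as hard as satisfiability of circuits of size $O(\log^2 n)$.

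Our results do not decide whether the gap VC-dimension problem is LOGNP-hard for some $\rho>1$, or whether LOG CLIQUE reduces to it for some $\rho>2$. They also leave open Shinohara's question of whether the exact problem lies in $\mathrm{SAT}^{\mathrm{CNF}}_{\log^2 n}$ or is $\mathrm{SAT}_{\log^2 n}$-hard.
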